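# About the lower tail in the analogical Hopfield neural networks. Moments of extensive negative order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hopfield network with $N$ Ising neurons and $p\sim\alpha N$ standard Gaussian patterns, where $\alpha>0$ and self-interactions are included. We study the moments of its partition function of order $-\kappa N$. In the whole ergodic region $\beta(1+\sqrt\alpha)\le1$, and for every $\kappa>0$, we compute them on the scale $e^{N^2}$ in terms of the root of one algebraic equation. We deduce the exact rate function, at speed $N^2$, for deviations of the pressure below its annealed value. We also find the spectrum of the synaptic matrix in the samples that dominate these moments. Outside the ergodic region the same formulas hold for $\kappa$ above an explicit threshold, that is, for sufficiently deep deviations.

## I. Introduction

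Since the work of Hopfield [1] and of Amit, Gutfreund and Sompolinsky [2], the moments of the partition function have been a basic tool for networks with extensively many memories. Barra and Guerra [3] studied them in the *analogical* network, whose patterns are Gaussian. They found that at high noise the normalized partition function is asymptotically log-normal. Its moment of integer order $s$ tends to $\exp(s(s-1)S^2/2)$, with an explicit $S$, in a region that shrinks as $s$ grows. Log-normality was later extended to all $\beta<(1+\sqrt\alpha)^{-1}$ [4, 5], and formulas for the limiting free energy have recently been obtained [6, 7].

Here we ask what happens when the order is negative and proportional to $N$. In the zero-field Sherrington–Kirkpatrick model a fixed negative order does not move the free energy, as conjectured in [8] and proved in [9–11]. For a replica study of real orders in neural networks, see [12]. The log-normal formula suggests that the pressure begins to move at order $-\kappa N$, so these moments should describe the samples with an abnormally small pressure.

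Parisi and Rizzo [13] predicted that such samples have probability $e^{-cN^2}$ in mean field spin glasses. For spherical spins with pair interactions this is a question about eigenvalues, solved at zero temperature in [14, 15]; see also [16, 17] for spherical models. For Ising spins, the exact rate functions known to us concern upward deviations at speed $N$ [9, 18, 19]. The obstacle at speed $N^2$ is that an Ising model also depends on the eigenvectors of its couplings, and at this cost all of them can be rearranged.

We prove that, in the ergodic region, rearranging them gains nothing. The negative moments agree to leading order with those of the spherical network, which we compute. The main step is a logarithmic Sobolev inequality that reduces a problem with $-\kappa N$ replicas to one with two replicas.

Several ingredients come from earlier work. Averaging over rotations to compare Ising and spherical models goes back to Comets [20]. Second moments at fixed spectrum appear in [21], and a fine comparison of the two partition functions in [22]. The cutoff on the energy is the noise conditioning of [23]. Our Lemma 2 rests on the elementary radial case of the (B) theorem [24].

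In section II we define the model. In section III we bound the negative moments through two-point functions. Section IV states the main results. In section V we compare the two networks, and in section VI we solve the spherical one and obtain the tail. Section VII collects some open questions.

## II. Definition of the model

Let $\xi=(\xi_i^\mu)$ be an $N\times p$ matrix of independent unit Gaussians, with $p/N\to\alpha\in(0,\infty)$, and let $\beta>0$. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|$ for the operator norm. Put
$$J=\frac{\xi\xi^T}{N},\qquad h(\sigma)=\sigma\cdot J\sigma,\qquad \tilde Z_{N,p}(\beta;\xi)=\sum_{\sigma\in\{\pm1\}^N}e^{\beta h(\sigma)/2}.$$
This is the partition function whose moments are studied in [3]. For $\beta<1$ its annealed pressure is $\ln2-\frac\alpha2\ln(1-\beta)$.

Let $\Omega_0$ and $\Omega_s$ be the uniform averages over the cube and over the sphere $|\sigma|^2=N$. Define
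$$X=\Omega_0(e^{\beta h/2})=2^{-N}\tilde Z_{N,p},\qquad Y(b)=\Omega_s(e^{bh/2}),\qquad Y=Y(\beta).$$
The corresponding Boltzmann states are $\omega$ and $\omega_s$. Their two-point functions $\Gamma=\omega(\sigma\sigma^T)$ and $\Gamma_s=\omega_s(\sigma\sigma^T)$ satisfy $|\Gamma|,|\Gamma_s|\le N$. Both $\ln X$ and $\ln Y$ are nonnegative, even, convex functions of $\xi$, with
$$\nabla\ln X=\frac\beta N\Gamma\xi,\qquad \nabla\ln Y=\frac\beta N\Gamma_s\xi. \tag{1}$$

For real $n\ge0$ we introduce two laws for the memories,
$$d\nu=\frac{X^{-n}}{\mathbb EX^{-n}}\,d\mathbb P,\qquad d\mathbb P_*=\frac{Y^{-n}}{\mathbb EY^{-n}}\,d\mathbb P .$$
The second is invariant under left and right rotations of $\xi$.

We use three standard theorems.

* *Prékopa* [25]. Marginals of log-concave functions are log-concave.
* *Bakry–Émery* [26]. If $\nu$ has a log-concave density with respect to the standard Gaussian measure, and $d\rho=e^\phi d\nu$ is a probability with $\phi$ locally Lipschitz, then $\int\phi\,d\rho\le\frac12\int|\nabla\phi|^2d\rho$. Consequently, under $\nu$, a 1-Lipschitz function deviates from its mean by $r$ with probability at most $2e^{-r^2/2}$.
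* *Gaussian correlation* [27]. Reweighting a centered Gaussian measure by an even log-concave function does not decrease the probability of a symmetric convex set.

The last theorem and the usual bound on Gaussian matrices [28] give, for all $n\ge0$ and $r>0$,
$$\mathbb P_*\big(\|\xi\|>\sqrt N+\sqrt p+r\big)\le e^{-r^2/2}. \tag{2}$$
The letters $c,C$ denote positive constants independent of $N$.

## III. The role of the two-point functions

Put $L=X/Y$, $\chi=\min(L,1)$, $m=\mathbb E_*\chi^2$, and
$$D=\ln\mathbb EX^{-n}-\ln\mathbb EY^{-n}.$$
The next inequality controls $D$ through averages under the rotation invariant law $\mathbb P_*$ alone.

**Proposition 1.** *For all $N,p,\beta$ and all $n\ge0$,*
$$0\le D\le\frac{n+2}{m}\,\mathbb E_*(1-\chi)+\frac{\beta^2(n+2)^2}{2mN}\,\mathbb E_*\big(\|J\|\,\chi^2|\Gamma-\Gamma_s|^2\big). \tag{3}$$

**Proof.** The average of $X(O\xi)$ over the orthogonal matrices $O$ is $Y(\xi)$. Jensen's inequality then gives $D\ge0$.

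Next take $d\rho=m^{-1}\chi^2d\mathbb P_*$. Its density with respect to $\nu$ is $e^\phi$, where
$$\phi=D-\ln m+n\ln L+2\ln\chi\ \ge\ D+(n+2)\ln\chi .$$
Since $-\chi^2\ln\chi\le1-\chi$, we have
$$\int\phi\,d\rho\ge D-\frac{n+2}m\,\mathbb E_*(1-\chi).$$
By (1), almost everywhere,
$$|\nabla\phi|^2\le(n+2)^2|\nabla\ln L|^2\le(n+2)^2\frac{\beta^2}N\|J\|\,|\Gamma-\Gamma_s|^2.$$
The Bakry–Émery inequality applies to $\nu$ because $\ln X$ is convex, and it gives (3). $\Box$

## IV. The main results

Our condition on the parameters is
$$\frac1\beta+\frac{\kappa}{2+\sqrt\alpha}>1+\sqrt\alpha. \tag{4}$$
In the ergodic region $\beta(1+\sqrt\alpha)\le1$ it holds for every $\kappa>0$. In general it holds for
$$\kappa>\kappa_0:=(2+\sqrt\alpha)\,(1+\sqrt\alpha-\beta^{-1})_+ .$$

**Theorem 1.** *Let $n=n(N)\ge0$, with $n/N\to\kappa\in[0,\infty)$, and assume (4). Then, for large $N$,*
$$0\le\ln\mathbb EX^{-n}-\ln\mathbb EY^{-n}\le(n+1)^2N^{-1/5}.$$

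To state the solution, for $\kappa>0$ and $0<B<\alpha/(1+\alpha+\kappa)$ define the positive numbers
$$u=\sqrt{\frac{1-B}{\alpha-B}},\quad v=\sqrt{\frac B{\kappa+B}},\quad d=\beta\Big(\frac{1-B}u-\frac Bv\Big),\quad z=d\Big(u+\frac1u+v+\frac1v\Big). \tag{5}$$
We will show that exactly one such $B$ solves
$$d=\frac{(1-B)v}{1+uv}+\frac{Bv}{1-v^2}. \tag{6}$$
At this root we set
$$a(\kappa)=\frac12\Big(z-1-\ln\frac dv-\frac{dv}\beta+(\alpha-1)\ln(1+uv)+\kappa\ln(1-v^2)\Big) \tag{7}$$
and, with $x_\pm=d(u+u^{-1}\pm2)$,
$$\mu=(1-\alpha)_+\delta_0+\frac{\sqrt{(x-x_-)(x_+-x)}}{2\pi d}\Big(\frac{1-B}{ux}+\frac B{v(z-x)}\Big)1_{[x_-,x_+]}\,\mathrm dx. \tag{8}$$
The function $a$ turns out to be continuous and non-increasing, with limit zero at infinity.

**Theorem 2.** *Let $\kappa>\kappa_0$ and $n=\kappa N$. Then*
$$\lim_{N\to\infty}\frac1{N^2}\ln\mathbb E\,\tilde Z_{N,p}^{-\kappa N}=-\kappa\ln2-\int_0^\kappa a(k)\,dk .$$
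*Under $\nu$, the empirical spectral distribution of $\beta J$ converges weakly in probability to $\mu$.*

**Theorem 3.** *For $0<x<a(\kappa_0+)$,*
$$\lim_{N\to\infty}\frac1{N^2}\ln\mathbb P\Big(\frac1N\ln\tilde Z_{N,p}\le\ln2+x\Big)=-I(x),\qquad I(x)=\int_0^\infty\big(a(k)-x\big)_+dk .$$
*If $\beta(1+\sqrt\alpha)\le1$, then $\kappa_0=0$ and $a(0+)=-\frac\alpha2\ln(1-\beta)$. In this case every level strictly between the trivial minimum $\ln2$ and the annealed pressure is covered.*

**Remark 1.** Let $\beta(1+\sqrt\alpha)<1$, and expand (5)–(7) at small $\kappa$ with $B=\kappa v^2/(1-v^2)$. All first order terms cancel except the last one in (7), so that
$$a(\kappa)=a(0+)-S^2\kappa+O(\kappa^2),\qquad S^2=-\frac12\ln\Big(1-\frac{\alpha\beta^2}{(1-\beta)^2}\Big).$$
Thus the moment formula of [3], evaluated at $s=-\kappa N$, is the leading term of the exact answer as $\kappa\to0$.

**Remark 2.** Removing the self-interactions gives $Z_{N,p}=\tilde Z_{N,p}\,e^{-\beta|\xi|^2/2N}$, and this factor matters at speed $N^2$. For $\kappa\beta<1$, a rescaling of $\xi$ yields
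$$\mathbb EZ_{N,p}^{-\kappa N}(\beta)=(1-\kappa\beta)^{-Np/2}\,\mathbb E\tilde Z_{N,p}^{-\kappa N}(\beta'),\qquad\beta'=\frac{\beta}{1-\kappa\beta}.$$
So Theorem 2 also gives these moments whenever $(\beta',\kappa)$ satisfies (4).

## V. Comparison of the negative moments

In this section we assume the hypotheses of Theorem 1 and take $N$ large. By (4) we can fix $\tau$ with
$$\beta(1+\sqrt\alpha)<\tau<1+\frac{\kappa\beta}{2+\sqrt\alpha}.$$
Let $\mathcal K$ be the symmetric convex set $\{\xi:\beta\|J\|\le1+\sqrt\alpha\}$. We first show that, under $\mathbb P_*$, the memories are at least as confined as Gaussians of variance $1/\tau$.

**Lemma 1.** *For $k\ge n$, the function $V_k=k\ln Y+\frac{1-\tau}2|\xi|^2$ is convex on $\mathcal K$. Moreover $\mathbb P_*(\mathcal K^c)\le e^{-cN}$.*

**Proof.** Work in an eigenbasis of $J$, with eigenvalues $\lambda_i\ge0$. In this basis $\Gamma_s$ is diagonal. The spherical average of $(\sigma_i\partial_j-\sigma_j\partial_i)(\sigma_i\sigma_je^{\beta h/2})$ vanishes, so
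$$\omega_s(\sigma_i^2)-\omega_s(\sigma_j^2)+\beta(\lambda_j-\lambda_i)\,\omega_s(\sigma_i^2\sigma_j^2)=0 .$$
Summing over $j$ gives $(1+\beta\|J\|)\,\omega_s(\sigma_i^2)\ge1$. Hence $\Gamma_s\ge(2+\sqrt\alpha)^{-1}$ on $\mathcal K$. The second derivative of $\ln Y$ in a direction $\eta$ is $\frac\beta N\operatorname{tr}(\eta^T\Gamma_s\eta)$ plus a variance. The upper bound on $\tau$ now gives the convexity.

Put $r_2=((1+\sqrt\alpha)/\beta)^{1/2}$, so that $\mathcal K=\{\|\xi\|\le r_2\sqrt N\}$. The lower bound on $\tau$ allows us to choose $r_1$ with $(1+\sqrt\alpha)/\sqrt\tau<r_1<r_2$. The conditional law $\mathbb P_*(\cdot\,|\mathcal K)$ is the Gaussian of variance $1/\tau$, reweighted by the even log-concave function $e^{-V_n}1_{\mathcal K}$. By Gaussian correlation, the function
$$\ell(r)=\ln\mathbb P_*(\|\xi\|\le r\sqrt N)$$
therefore satisfies $\ell(r_2)-\ell(r_1)\le e^{-cN}$.

By Prékopa's theorem $\ell$ is concave. So $\ell(r_3)-\ell(r_2)\le Ce^{-cN}$ for $r_3=r_2+2+\sqrt\alpha$. Finally $\ell(r_3)\ge-e^{-cN}$ by (2). $\Box$

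The next Lemma bounds the energy in the spherical state as if the patterns were still Gaussian, with a possibly smaller storage level.

**Lemma 2.** *There is a deterministic $p'\in[0,p]$ such that, for every $b<\tau$,*
$$\mathbb E_*\Big(\frac{Y(b)}Y\,\Big|\,\mathcal K\Big)\le\Big(\frac{\tau-\beta}{\tau-b}\Big)^{p'/2}. \tag{9}$$

**Proof.** The left side is proportional to $\mathbb E(Y(b)Y^{-n-1}1_{\mathcal K})$ and equals one at $b=\beta$. By rotation invariance we may replace $Y(b)$ in this average by $e^{b|\xi_1|^2/2}$, where $\xi_1$ is the first row of $\xi$.

Integrating out the other rows, we find that the left side equals $\Psi(\tau-b)/\Psi(\tau-\beta)$, with
$$\Psi(y)=\int_0^\infty r^{p-1}e^{-yr^2/2}\varphi(r)\,dr .$$
Here $\varphi(|\xi_1|)$ is the integral of $e^{-V_{n+1}}1_{\mathcal K}$ over the other rows, against the Gaussian of variance $1/\tau$. This is a radial function of $\xi_1$, and it is log-concave by Lemma 1 and Prékopa's theorem. Hence $\varphi$ is non-increasing and $t\mapsto\varphi(e^t)$ is log-concave.

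Now
$$\Psi(e^s)=\int\exp\big(pt-\tfrac12e^{s+2t}\big)\varphi(e^t)\,dt,$$
so $\ln\Psi(e^s)$ is concave in $s$, again by Prékopa's theorem. Its slope lies in $[-p/2,0]$, because $\Psi$ decreases while
$$y^{p/2}\Psi(y)=\int_0^\infty r^{p-1}e^{-r^2/2}\varphi(r/\sqrt y)\,dr$$
is non-decreasing. Let $-p'/2$ be the slope at $s=\ln(\tau-\beta)$. The tangent line at this point gives (9). $\Box$

Put $\theta=\beta/(\tau-\beta)$. Since $\alpha\theta^2<1$, we can fix $\delta>0$ with $\gamma:=(\alpha+2\delta)\theta^2<1$. We cut off the Boltzmann weight by setting
$$h_*=\frac{p'+\delta N}{\tau-\beta},\qquad W(\sigma)=Y^{-1}e^{\beta h(\sigma)/2}\,1\{h(\sigma)\le h_*\}.$$
Apply (9) with $b=\beta+\epsilon(\tau-\beta)$ and $\epsilon>0$ small. Markov's inequality gives
$$\mathbb E_*\big(1_{\mathcal K}\,\omega_s(h>h_*)\big)\le e^{-\epsilon(p'+\delta N)/2}(1-\epsilon)^{-p'/2}\le e^{-cN}. \tag{10}$$

**Lemma 3.** *There is an event $\mathcal A\subset\mathcal K$, depending only on the spectrum of $J$, with $\mathbb P_*(\mathcal A^c)\le N^{-4}$ and the following property. For $\sigma,\sigma'$ on the sphere, with overlap $q=\sigma\cdot\sigma'/N$,*
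$$\hat K(q):=\mathbb E_*\big(1_{\mathcal A}W(\sigma)W(\sigma')\big)\le N^{13}e^{\gamma Nq^2/2}. \tag{11}$$

**Proof.** For $|q|\le1$, put $y=\theta^2q^2/2$, $b=\beta-y(\tau-\beta)$ and $b_\pm=b(1\pm q)$. Then
$$\frac{(\tau-b_+)(\tau-b_-)}{(\tau-\beta)^2}=(1+y)^2-(\theta-y)^2q^2=1+y^2(1-q^2)+2\theta yq^2\ge1. \tag{12}$$
The two factors $\tau-b_\pm$ have a positive sum. So all the values $b_\pm$ lie in a fixed compact interval $\Delta\subset(-\infty,\tau)$.

Let $\mathcal A$ be the part of $\mathcal K$ where
$$\frac{Y(b')}Y\le N^6\Big(\frac{\tau-\beta}{\tau-b'}\Big)^{p'/2}\qquad\text{for all }b'\in\Delta .$$
On $\mathcal K$ the logarithms of both sides are $CN$-Lipschitz in $b'$. Markov's inequality and (9), applied on a grid of mesh $1/N$, give $\mathbb P_*(\mathcal K\setminus\mathcal A)\le CN^{-5}$.

By rotation invariance $\hat K$ depends only on $q$. There are orthogonal vectors $e,e'$ on the sphere with
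$$h(\sigma)+h(\sigma')=(1+q)h(e)+(1-q)h(e'), \tag{13}$$
and we may average over the pair $(e,e')$. On $\mathcal K$ this average satisfies
$$\operatorname{Av}_{e\perp e'}\,e^{(b_+h(e)+b_-h(e'))/2}\le C\sqrt N\,Y(b_+)Y(b_-).$$
To see this, write a uniform vector independent of $e$ as $e''=te+\sqrt{1-t^2}\,e'$, with $t$ independent of $(e,e')$. The event $|t|\le1/N$ has probability at least $c/\sqrt N$, and on it $|h(e'')-h(e')|\le C$.

Since $b\le\beta$, we have $W\le Y^{-1}e^{(\beta-b)h_*/2}e^{bh/2}$. The definition of $\mathcal A$ and (12) now give
$$\hat K(q)\le CN^{25/2}e^{(\beta-b)h_*}=CN^{25/2}e^{(p'+\delta N)\theta^2q^2/2},$$
which implies (11). $\Box$

**Proof of Theorem 1.** Define
$$\hat L=\Omega_0(W),\qquad\hat L_s=\Omega_s(W),\qquad\hat M=\Omega_0(W\sigma\sigma^T),\qquad\hat M_s=\Omega_s(W\sigma\sigma^T).$$
Let $\pi_0$ and $\pi_s$ be the laws of $|q|$ for two independent uniform points of the cube and of the sphere, respectively. A mixed pair also has law $\pi_s$. Expanding the squares, we obtain
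$$\mathbb E_*1_{\mathcal A}(\hat L-\hat L_s)^2=\int\hat K\,d(\pi_0-\pi_s),\qquad
\mathbb E_*1_{\mathcal A}|\hat M-\hat M_s|^2=N^2\!\int q^2\hat K\,d(\pi_0-\pi_s). \tag{14}$$

Put $q_0=N^{-1/2}\ln N$. Both laws give mass at most $2e^{-Nq^2/2}$ to $[q,1]$. Since $\gamma<1$, (11) implies
$$\int_{q>q_0}\hat K\,d(\pi_0+\pi_s)\le e^{-c\ln^2N}. \tag{15}$$

For small overlaps we use the function $K\ge\hat K$, defined like $\hat K$ but without the cutoff on $h$. By (13), $K$ is even and convex, hence non-decreasing on $[0,1]$. By (10),
$$\int K\,d\pi_s=\mathbb P_*(\mathcal A)\le1,\qquad\int(K-\hat K)\,d\pi_s=\mathbb E_*1_{\mathcal A}(1-\hat L_s^2)\le2e^{-cN}. \tag{16}$$
The measure $\pi_s$ has density proportional to $(1-q^2)^{(N-3)/2}$. So Stirling's formula gives, for every atom $q\le q_0$ of $\pi_0$,
$$\pi_0(\{q\})\le(1+Cq_0)\,\pi_s\big([q,q+2/N)\big).$$
These intervals are disjoint. By monotonicity, for $j=0,2$,
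$$\int_{q\le q_0}q^j\hat K\,d\pi_0\le(1+Cq_0)\int_{q\le2q_0}q^jK\,d\pi_s\le\int q^j\hat K\,d\pi_s+Cq_0^{j+1},$$
where the last step uses (16). Together with (15), this bounds the two quantities in (14) by $Cq_0$ and $CN^2q_0^3$, respectively.

It remains to remove the cutoff. Rotation invariance and (10) give
$$\mathbb E_*1_{\mathcal A}(L-\hat L)=\mathbb E_*1_{\mathcal A}(1-\hat L_s)\le e^{-cN}.$$
Also $|\Gamma_s|^2=N^2\omega_s^{\otimes2}(q^2)$, and by (15) and (16)
$$\mathbb E_*1_{\mathcal A}\,\omega_s^{\otimes2}(|q|>q_0)\le e^{-c\ln^2N}.$$
So there is an event $\mathcal B\subset\mathcal A$, with $\mathbb P_*(\mathcal B^c)\le2N^{-4}$, on which
$$0\le L-\hat L\le N^{-2},\qquad0\le1-\hat L_s\le N^{-2},\qquad|\Gamma_s|\le2Nq_0 .$$

Since $|\sigma\sigma^T|=N$, on $\mathcal B$ we also have $|L\Gamma-\hat M|\le1/N$ and $|\Gamma_s-\hat M_s|\le1/N$. Moreover
$$\chi|\Gamma-\Gamma_s|\le|L\Gamma-\Gamma_s|+|L-1|\,|\Gamma_s| .$$
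On $\mathcal B^c$ we use $|\Gamma-\Gamma_s|\le2N$, the Schwarz inequality, and the bound $\mathbb E_*\|J\|^2\le C$ that follows from (2). Altogether,
$$\mathbb E_*(1-\chi)\le Cq_0^{1/2},\qquad\mathbb E_*\big(\|J\|\chi^2|\Gamma-\Gamma_s|^2\big)\le CN^2q_0^3 .$$
In particular $m\to1$. Proposition 1 then gives
$$D\le C(n+2)N^{-1/4}\ln^{1/2}N+C(n+2)^2N^{-1/2}\ln^3N,$$
which proves the Theorem. $\Box$

## VI. Solution of the spherical network and the lower tail

For $z>\beta\|J\|$ define
$$g_z=\frac N2(z-1)-\frac12\ln\det(z-\beta J),$$
and put $g_z=+\infty$ otherwise. We need a uniform version of the known asymptotics of rank one spherical integrals [29].

**Lemma 4.** *For each $R$, uniformly on $\|J\|\le R$, we have $|\ln Y-\min_zg_z|\le CN^{3/4}$. The minimum is attained in $[1,1+\beta R]$.*

**Proof.** At the minimum, the eigenvalues $s_1\ge\dots\ge s_N$ of $(z-\beta J)^{-1}$ sum to $N$. Hence $1\le z\le1+\beta R$ and $1\le s_1\le N$.

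Let $y$ be a centered Gaussian vector with covariance $(z-\beta J)^{-1}$, written in its eigenbasis. Let $\varrho_z$ be the density of $|y|^2$, and $\varrho$ the chi-square density with $N$ degrees of freedom. Polar coordinates give
$$Y=e^{g_z}\varrho_z(N)/\varrho(N).$$
Here $\varrho(N)$ is of order $N^{-1/2}$. Also $\varrho_z\le z/2$, since $y_1^2+y_2^2$ has density at most $(4s_1s_2)^{-1/2}$.

For the lower bound, let $T=\sum_{i\ge2}y_i^2$, which has mean $N-s_1$. Markov's inequality gives $P(T<N)\ge1/N$. The bound $Ee^{-t(T-ET)}\le e^{t^2Ns_1^2}$, valid for $t>0$, gives
$$P\big(T\le ET-s_1N^{3/4}\big)\le e^{-\sqrt N/4}.$$
So, with probability at least $1/(2N)$, we have $0<N-T\le s_1(1+N^{3/4})$. The density of $y_1^2$ at such a point is at least $e^{-N^{3/4}}$. Therefore $\varrho_z(N)\ge e^{-CN^{3/4}}$. $\Box$

**Proposition 2.** *For all $\alpha,\beta,\kappa>0$, equation (6) has a unique root, and*
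$$\Lambda(\kappa):=\lim_{N\to\infty}N^{-2}\ln\mathbb EY^{-\kappa N}=-\int_0^\kappa a(k)\,dk .$$
*The function $a$ is continuous and non-increasing, and tends to zero at infinity. If $\beta(1+\sqrt\alpha)\le1$, then $a(0+)=-\frac\alpha2\ln(1-\beta)$.*

**Proof.** *Reduction to a logarithmic gas.* The nonzero eigenvalues of $\beta J$ have joint density proportional to
$$\prod_{i<j}|x_i-x_j|\prod_ix_i^{(|p-N|-1)/2}e^{-Nx_i/2\beta}.$$
Up to a deterministic factor, $e^{-\kappa Ng_z}$ multiplies this density by $\prod_i(z-x_i)_+^{\kappa N/2}$. The classical Laplace asymptotics for logarithmic gases [30, 31] therefore give, for fixed $z>0$,
$$\lambda(z):=\lim_{N\to\infty}N^{-2}\ln\mathbb Ee^{-\kappa Ng_z}=-\min_\mu\big(\mathcal W(\mu)+\kappa\mathcal F(z,\mu)\big). \tag{17}$$
The minimum is over $\mu=(1-\alpha)_+\delta_0+\mu'$, with $\mu'$ of mass $\min(1,\alpha)$ on $[0,z]$. The functionals are
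$$\mathcal W(\mu)=\frac12\int\Big(\frac x\beta-|\alpha-1|\ln x\Big)d\mu'-\frac12\iint\ln|x-y|\,d\mu'd\mu'+\text{const},$$
$$\mathcal F(z,\mu)=\frac12\Big(z-1-\int\ln(z-x)\,d\mu\Big),$$
where the constant depends only on $\alpha$ and $\beta$.

By the same theory the minimizer is unique, and the empirical spectral distribution under the weight $e^{-\kappa Ng_z}$ converges to it. It is characterized by the condition that
$$U(x)=\frac x\beta-|\alpha-1|\ln x-\kappa\ln(z-x)-2\int\ln|x-y|\,d\mu'(y)$$
be constant on the support of $\mu'$ and not smaller elsewhere in $(0,z)$.

By (2), restricting $\mathbb EY^{-\kappa N}$ to $\|J\|\le(2+\sqrt\alpha)^2$ changes it by a factor tending to one. Also $g_{z'}\le g_z+N(z'-z)/2$ for $z'\ge z$, so the minimum in Lemma 4 can be approximated on a finite grid. This gives $\limsup N^{-2}\ln\mathbb EY^{-\kappa N}\le\sup_z\lambda(z)$. The reverse bound follows from Lemma 4 with $R=z/\beta$. Thus
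$$\Lambda(\kappa)=\sup_{z>0}\lambda(z). \tag{18}$$

*The minimizer at fixed $z$.* Take any admissible $B$ in (5), without imposing (6), and put
$$x(w)=d\Big(u+\frac1u+w+\frac1w\Big),\qquad G(w)=\frac1d\Big(\frac{(1-B)w}{1+uw}+\frac{Bw}{1-vw}\Big).$$
The map $x(w)$ sends the punctured unit disc conformally onto the complement of $[x_-,x_+]\subset[0,z)$, and $x(v)=z$. We have
$$x=\frac du(1+uw)\Big(1+\frac uw\Big),\qquad z-x=\frac dv(1-vw)\Big(1-\frac vw\Big),$$
together with $(1-B)(1-u^{-2})=1-\alpha$ and $B(v^{-2}-1)=\kappa$. These give
$$G(1/w)+G(w)=\frac1\beta+\frac{1-\alpha}x+\frac\kappa{z-x}, \tag{19}$$
$$G(1/w)-G(w)=\Big(\frac1w-w\Big)\Big(\frac{1-B}{ux}+\frac B{v(z-x)}\Big). \tag{20}$$

As a function of $x$, $G$ behaves like $1/x$ at infinity. It is analytic off the segment, except when $\alpha<1$, in which case it has a simple pole at $0$ with residue $1-\alpha$. Its jump across the segment is given by (20). Hence $G=\int(x-y)^{-1}d\mu(y)$, with $\mu$ as in (8).

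By (19), $U'=0$ on the segment, and $U'=G(1/w)-G(w)$ elsewhere in $(0,z)$. By (20), this is negative to the left of the segment and positive to its right. So $\mu$ is the minimizer in (17).

Integrating $G\,\mathrm dx$, and fixing the constant at $w=0$, we find
$$\int\ln(x(w)-y)\,d\mu(y)=\ln\frac dw+\frac d\beta\,w+(1-\alpha)\ln(1+uw)-\kappa\ln(1-vw).$$
At $w=v$ this shows that $\mathcal F(z,\mu)$ is the right side of (7).

*The optimal $z$.* The map $B\mapsto z$ is continuous, and tends to $\infty$ and to $0$ at the two ends of its interval. It is injective, because $z$ determines $\mu$, hence $x_\pm$, then $v$, and finally $B$. So it is a monotone bijection onto $(0,\infty)$.

The function $g_z(\xi)$ is jointly convex in $(z,\xi)$, since $z-\beta J$ is concave in the matrix order. By Prékopa's theorem, $\lambda$ is concave. Keeping $\mu$ fixed in (17) gives a smooth lower bound that touches $\lambda$ at $z$. Therefore $\lambda$ is differentiable, with
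$$\lambda'(z)=\frac\kappa2\big(G(v)-1\big).$$
The roots of (6) are thus exactly the maximizers in (18), and they form an interval. The difference of the two sides of (6) is analytic in $B$ and has opposite signs at the two ends. So there is exactly one root, and it depends continuously on $\kappa$.

*Dependence on $\kappa$.* By (17) and (18), $-\Lambda$ is a minimum of affine functions of $\kappa$, and $a(\kappa)$ is a supergradient. Since $a$ is continuous, $-\Lambda'=a$, and $a$ is non-increasing. Since $Y\ge1$, we have $a\ge0$. Jensen's inequality and $\ln Y\le\beta N\|J\|/2$ give $\Lambda(0+)=0$.

For $\kappa\ge1$, apply Jensen's inequality after changing the variance of the patterns to $1/\kappa$. This gives
$$\kappa a(\kappa)\le-\Lambda(\kappa)\le C+\frac\alpha2\ln\kappa,$$
so $a$ tends to zero.

Finally let $\kappa\to0$. Since $d\le\beta\sqrt\alpha$, the last term in (6) stays bounded, which forces $B\to0$. Then $u\to\alpha^{-1/2}$, $d\to\beta\sqrt\alpha$ and $\kappa\ln(1-v^2)\to0$. Every limit point $v_0$ of $v$ satisfies
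$$\frac{v_0}{1+v_0/\sqrt\alpha}\le\beta\sqrt\alpha,\qquad\text{with equality if }v_0<1 .$$
Hence $v_0=\sqrt\alpha\,\beta/(1-\beta)$ when $\beta(1+\sqrt\alpha)\le1$, and $v_0=1$ otherwise. In the first case, substitution in (7) gives $a(0+)=-\frac\alpha2\ln(1-\beta)$. $\Box$

**Proof of Theorem 2.** The formula for the moments follows from Theorem 1 and Proposition 2.

For the spectrum, let $\psi$ be bounded and 1-Lipschitz, and put $T=N^{-1}\operatorname{tr}\psi(\sqrt J)$. Let $\mathcal E$ be the event that $T$ is within $\epsilon$ of $\int\psi(\sqrt{x/\beta})\,d\mu$. This event is rotation invariant. Jensen's inequality and Lemma 4, used at the optimal $z$, give
$$\mathbb E(X^{-n}1_{\mathcal E})\ge\mathbb E(Y^{-n}1_{\mathcal E})\ge e^{-o(N^2)}\,\mathbb E(e^{-ng_z}1_{\mathcal E})=e^{N^2\Lambda(\kappa)-o(N^2)}.$$
Thus $\nu(\mathcal E)\ge e^{-o(N^2)}$.

On the other hand, $T$ is an $N^{-1}$-Lipschitz function of $\xi$, by the Hoffman–Wielandt inequality for singular values. Hence
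$$\nu\big(|T-\nu(T)|>\epsilon\big)\le2e^{-\epsilon^2N^2/2}.$$
For large $N$, the event $\mathcal E$ must therefore meet $\{|T-\nu(T)|\le\epsilon\}$. So $\nu(T)$ is within $2\epsilon$ of the claimed limit, and the convergence in probability follows. $\Box$

**Proof of Theorem 3.** By Proposition 2 there is $\kappa>\kappa_0$ with $a(\kappa)=x$, and then $I(x)=-\Lambda(\kappa)-\kappa x$. Markov's inequality and Theorem 2 give the upper bound.

For the lower bound, take $0<x'<x$ and $\kappa'>\kappa_0$ with $a(\kappa')=x'$. Theorem 2 holds in a neighborhood of $\kappa'$, and $\Lambda'(\kappa')=-x'$. By the exponential Markov inequality, $N^{-1}\ln X\to x'$ in probability under the law $\nu$ with $n=\kappa'N$. Undoing the change of measure, for $0<\epsilon<x-x'$ we get
$$\mathbb P(N^{-1}\ln X\le x)\ge\exp\Big(N^2\big(\Lambda(\kappa')+\kappa'(x'-\epsilon)-o(1)\big)\Big).$$
Let $\epsilon\to0$ and then $x'\uparrow x$. The function $I$ is finite and convex on $(0,\infty)$, hence continuous, and the result follows. $\Box$

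**Remark 3.** Some restriction like (4) is necessary. Gordon's inequality [28] gives $\mathbb E\max_\sigma|\xi^T\sigma|\le\sqrt{Np}+N\sqrt{2/\pi}$, where the maximum is over the cube. This maximum has variance at most $N$, so
$$\limsup_{N\to\infty}N^{-1}\mathbb E\ln X\le\frac\beta2\big(\sqrt\alpha+\sqrt{2/\pi}\big)^2 .$$
Formula (7) with $v_0=1$ gives instead $a(0+)=\frac\beta2(1+\sqrt\alpha)^2-O(\ln\beta)$ as $\beta\to\infty$. Since $\ln\mathbb EX^{-n}\ge-n\,\mathbb E\ln X$, the formula of Theorem 2 fails when $\beta$ is large and $\kappa$ is small enough.

## VII. Conclusion

We have computed the moments of extensive negative order of the analogical Hopfield network throughout its ergodic region, and with them the lower tail of the pressure at speed $N^2$. The rate is the same as for spherical neurons. In the samples that dominate these moments, the Marchenko–Pastur law of the synaptic matrix is deformed into (8). At any lower temperature the same description holds for $\kappa>\kappa_0$.

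We do not expect the threshold $\kappa_0$ to be optimal. By Remark 3, at sufficiently low temperature the spherical formula ceases to be exact as $\kappa$ decreases. Locating that transition, and describing the moments beyond it, remain open.
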